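# How Large Must the Batch Be? The Sharp Bias of Gradient Normalization under Second Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as LARS and LAMB divide a stochastic update by its norm, which biases it. Unless they restrict the shape of the noise, existing analyses control this bias with an effective batch size of order $\sigma^2/\varepsilon^2$, where $\sigma^2$ bounds the trace of the noise covariance and $\varepsilon$ is the target gradient norm. We determine the worst-case bias when the top eigenvalue of the covariance is also bounded, by $\nu^2$. For a batch of $b$ i.i.d. samples and effective rank $r=\sigma^2/\nu^2$, it is

$$\Theta\Big(\nu\sqrt{(er)^{1/(2b+1)}-1}\Big),$$

uniformly in $b$ and $r$. This is of order $\nu\sqrt{\ln(er)/b}$ once $b\ge\ln(er)$. The same expression gives the worst-case distance between the mean and the geometric median of a sample average.

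We deduce the smallest usable batch size on smooth nonconvex problems, without momentum and for $\varepsilon\le\nu$. It is $\Theta(\nu^2\ln(er)/\varepsilon^2)$ for the best iterate of normalized SGD, and $\Theta(\nu\sigma/\varepsilon^2)$ for LARS with any fixed number $h\ge2$ of layers. Above these thresholds, both methods attain the standard rate of minibatch SGD using square root learning rate scaling. The upper bounds extend to momentum. They also extend to LAMB with $\beta_2$ near one, at the cost of a factor depending on its stabilizer.

## 1 Introduction

Large batch training is useful as long as doubling the batch halves the number of steps. You et al. (2020) observed this behavior for LAMB over a 64-fold range of batch sizes, with the number of epochs fixed and the learning rate proportional to $\sqrt b$. Like its predecessor LARS (You et al., 2017), their method normalizes the update of each layer.

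Their theory describes a different regime. A normalized stochastic gradient is biased, and they bound the bias by the length of the whole noise vector, which is about $\sigma/\sqrt b$. Reaching gradient norm $\varepsilon$ then requires $b\gtrsim\sigma^2/\varepsilon^2$. But $\sigma^2/\varepsilon^2$ is the gradient noise scale, beyond which larger batches stop saving steps (McCandlish et al., 2018). The guarantee therefore begins where linear speedup ends.

One-dimensional examples show that no better bound in terms of $\sigma$ alone is possible. A layer, however, can spread its noise over many directions. We ask how much that helps when nothing is assumed beyond the covariance. The difficulty is that normalization gives enormous weight to the rare batches whose gradient is short, and a covariance bound does not say how rare they are. We show that independence within the batch is enough to control them.

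**Contributions.**

- We determine the worst-case bias of a normalized minibatch gradient up to an absolute constant, for every batch size and effective rank (Theorems 2 and 6). The upper bound also covers clipping at any level, and it gives a sharp inequality between the mean and the geometric median.
- We prove convergence at every batch size, with or without momentum, on smooth nonconvex problems (Theorems 3 and 4). Each bound is an SGD-type rate plus an error floor. Theorem 5 treats LAMB with bounded gradients, a positive stabilizer and $\beta_2$ near one.
- Without momentum, we show that the floors for normalized SGD and LARS are sharp, even on convex losses (Theorem 7). Normalizing two layers separately can require a batch larger by a factor of order $\sqrt r/\ln(er)$ than normalizing them together.

| Method | Batch size needed for accuracy $\varepsilon$ |
|---|---|
| LARS, analysis of You et al. (2020) | $O(r\cdot\nu^2/\varepsilon^2)$ |
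| LARS, fixed number $h\ge2$ of layers | $\Theta(\sqrt r\cdot\nu^2/\varepsilon^2)$ |
| Normalized SGD ($h=1$), best iterate | $\Theta(\ln(er)\cdot\nu^2/\varepsilon^2)$ |

*Table 1: Worst-case thresholds without momentum, for $\varepsilon\le\nu$ and the same bounds $\nu,\sigma$ in every layer.*

### 1.1 Related Work

Hazan et al. (2015) showed that stochastic normalized descent needs a minimum batch size. Hübler et al. (2025) gave tight bounds for minibatch normalized SGD, and Koloskova et al. (2023) determined the error floor of clipping. These bounds are sharp in terms of moments of the norm of the noise, which corresponds to $r=1$ here. Cutkosky and Mehta (2020) replaced large batches by momentum, averaging until the norm of the error is below $\varepsilon$. Our bounds remain useful when that norm is much larger than $\varepsilon$.

Smaller batches have been analyzed under symmetry conditions on the noise (Bernstein et al., 2019; Chen et al., 2020). Malladi et al. (2022) derived square root scaling for Adam from a diffusion approximation. Bollapragada et al. (2018) choose the batch size of unnormalized SGD using the variance along the gradient, and the same quantity drives our Lemma 9.

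Separating the trace from the top eigenvalue is a familiar idea in robust estimation. Catoni and Giulini (2018) and Das et al. (2024) use it for clipping at a level above the typical norm. The closest work to Theorem 2 is that of Minsker and Strawn (2024). They bound the distance from the mean to the geometric median for absolutely continuous laws, and obtain dimension-free bounds for particular classes with good small-ball behavior. Theorem 2 needs no density or small-ball condition.

## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ is split into layers $x^{(1)},\dots,x^{(h)}$, and $\nabla_i$ is the gradient in layer $i$. The norm $\|\cdot\|$ is Euclidean. For $\tau\ge0$ let

$$N_\tau(y)=\frac{y}{\max\{\|y\|,\tau\}},\qquad N_0(0)=0.$$

Thus $N_0$ is normalization, and $\tau N_\tau$ is clipping at level $\tau>0$. A geometric median of a random vector $g$ is a minimizer of $m\mapsto\mathbb E\|g-m\|$.

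We minimize $f(x)=\mathbb E_s\,\ell(x,s)$, with $\nabla f=\mathbb E\nabla\ell$, under three assumptions.

- **(A1)** $f(x_1)-\inf f\le\Delta$, where $\Delta>0$.
- **(A2)** $\mathbb E\|\nabla_i\ell(x,s)-\nabla_i\ell(y,s)\|\le L_i\max_j\|x^{(j)}-y^{(j)}\|$ for all $x,y,i$. We write $L=\sum_iL_i>0$.
- **(A3)** For all $x$, the covariance of $\nabla_i\ell(x,s)$ has trace at most $\sigma_i^2$ and top eigenvalue at most $\nu_i^2$, where $0<\nu_i\le\sigma_i$.

Assumption (A2) follows from the smoothness condition of You et al. (2020) and allows coupling between layers. Without momentum, we need it only with $f$ in place of $\ell$. In (A3) one may always take $\nu_i=\sigma_i$, so it covers every problem with bounded variance. Put

$$\|\sigma\|_1=\sum_i\sigma_i,\qquad \|\nu\|_1=\sum_i\nu_i,\qquad r=\max_i\sigma_i^2/\nu_i^2 .$$

We drop the layer index when $h=1$.

Let $g_t$ be the average gradient at $x_t$ over $b$ fresh i.i.d. samples. All methods in this paper have the form

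$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}^{(i)}=x_t^{(i)}-\eta_t\,\phi(\|x_t^{(i)}\|)\,U_t^{(i)},\tag{1}$$

with $m_0=0$, $0\le\beta_1<1$ and $0<\alpha_l\le\phi\le\alpha_u$. LARS uses $U_t^{(i)}=N_0(m_t^{(i)})$, and its weight decay can be included in $\ell$. Constants in the convergence theorems depend only on $\chi=\alpha_u/\alpha_l$.

Our point of comparison is the following bound.

**Theorem 1** (You et al., 2020, proof of Theorem 2). *Under their smoothness and variance assumptions, LARS with $\beta_1=0$ and a suitable constant learning rate satisfies*

$$\mathbb E\sum_i\|\nabla_if(x_a)\|=O\Big(\sqrt{\frac{\Delta L}{T}}+\frac{\|\sigma\|_1}{\sqrt b}\Big),$$

*where $a$ is uniform on $\{1,\dots,T\}$.*

For $h=1$, unnormalized SGD has no floor and achieves $O\big(\sqrt{\Delta L/T}+(\Delta L\sigma^2/(bT))^{1/4}\big)$ (Ghadimi and Lan, 2013). The second term depends on $b$ only through the number of samples $bT$, which is what gives linear speedup.

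## 3 Algorithms

**General Strategy.** When $\|\nabla f\|\ll\sigma/\sqrt b$, a single normalized gradient may be almost orthogonal to $\nabla f$. We therefore study the direction of its expectation. For $k\ge1$ define

$$B(k)=\nu\sqrt{(er)^{1/(2k+1)}-1}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $g$ be the average of $b\ge1$ i.i.d. vectors in $\mathbb R^d$ with mean $\mu$. Suppose their covariance has trace at most $\sigma^2$ and top eigenvalue at most $\nu^2$, where $r=\sigma^2/\nu^2\ge1$. Then for every $\tau\ge0$ there is a scalar $\omega\ge(\|\mu\|+\tau+3\sigma/\sqrt b)^{-1}$ such that*

$$\Big\|\frac1\omega\,\mathbb EN_\tau(g)-\mu\Big\|\le C_0B(b).$$

*Moreover, every geometric median of $g$ lies within $C_0B(b)$ of $\mu$.*

For $b=1,2,3$ the bias is of order $\nu r^{1/6}$, $\nu r^{1/10}$ and $\nu r^{1/14}$. For $b\ge\ln(er)$ we have $B(b)\le\nu\sqrt{\ln(er)/b}$. Up to the logarithm, this is the standard deviation of $g$ in a single direction. The classical bound is $\sigma/\sqrt b=\nu\sqrt{r/b}$.

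The proof, in Appendix A, views normalization as reweighting each batch by $1/\|g\|$. We cap this weight at a scale chosen from a quantile of the sample norm. Fixing any one sample then has limited influence on the expected weight, so large outliers cannot attract much of it. Deviations built from many moderate samples are exponentially rare, which accounts for the logarithm.

The next three theorems share the following parameters:

$$n=\frac{b}{1-\beta_1},\qquad W=\begin{cases}1,&\beta_1=0,\\[2pt] \big\lceil \ln(rT)/(1-\beta_1)\big\rceil,&\beta_1>0,\end{cases}\qquad \eta_t=\frac1{\alpha_u}\sqrt{\frac{\Delta}{LWT}}.\tag{2}$$

Here $n$ is the effective batch size and $W$ is the memory of the momentum. We assume $T\ge\max\{3,2W\}$.

### 3.1 Normalized and Clipped SGD

With one layer, the whole gradient is normalized at once. Theorem 2 then gives descent whenever the gradient norm exceeds a constant multiple of the bias.

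**Theorem 3.** *Assume (A1)–(A3) and $h=1$. Run (1) with parameters (2) and $U_t=N_\tau(m_t)$, where $0\le\tau\le\sigma/\sqrt n$. Then*

$$\mathbb E\min_{t\le T}\|\nabla f(x_t)\|=O\left(\sqrt{\frac{\Delta LW}{T}}+\Big(\frac{\Delta L\sigma^2W}{nT}\Big)^{1/4}+B\big(\max\{b,n/2\}\big)\right).$$

### 3.2 LARS Algorithm

Theorem 2 applies to each layer. In particular, for $\beta_1=0$, wherever the expected update of layer $i$ vanishes, $\|\nabla_if\|$ is at most $C_0B(b)$, computed from $\nu_i$ and $\sigma_i$.

The dynamics have a further obstacle. A layer with a small gradient can move uphill quickly, while a noisy layer with a much larger gradient moves downhill slowly. The two effects can cancel, and the floor becomes a geometric mean of the two noise scales.

**Theorem 4.** *Assume (A1)–(A3). Run LARS with parameters (2), and let $a$ be uniform on $\{1,\dots,T-W+1\}$. Then*

$$\mathbb E\sum_i\|\nabla_if(x_a)\|=O\left(\sqrt{\frac{\Delta LW}{T}}+\Big(\frac{\Delta L\|\sigma\|_1^2W}{nT}\Big)^{1/4}+\sqrt{\frac{\|\nu\|_1\|\sigma\|_1}{n}}\right).$$

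This theorem does not use Theorem 2. It rests on an elementary pointwise inequality, Lemma 9.

### 3.3 LAMB Algorithm

We consider LAMB without weight decay or bias correction. With $v_0=0$ and a stabilizer $\epsilon_0>0$, it uses

$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad D_t=\operatorname{diag}\Big(\frac1{\sqrt{v_t}+\epsilon_0}\Big),\qquad U_t^{(i)}=N_0\big((D_tm_t)^{(i)}\big).$$

**Theorem 5.** *Assume (A1)–(A3), and that every coordinate of $\nabla\ell$ is at most $G$ in absolute value. Let $\beta_2\in[0,1)$ satisfy $1-\beta_2\le\epsilon_0^2/(G^2Wr)$. Then LAMB with parameters (2) satisfies the bound of Theorem 4 multiplied by $(1+G/\epsilon_0)^2$.*

**Discussion on convergence rates.** Take $\beta_1=0$, so that $W=1$ and $n=b$. The first two terms of Theorem 3 are then exactly the rate of SGD. Suppose $\varepsilon\le\nu$ and, for a large enough constant $C$,

$$C\,\frac{\nu^2\ln(er)}{\varepsilon^2}\le b\le\frac{\sigma^2}{\varepsilon^2}.$$

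Then $O(1+\Delta L\sigma^2/(b\varepsilon^4))$ steps suffice. The guarantee thus shows linear speedup over a range of batch sizes whose endpoints differ by a factor of order $r/\ln(er)$. For layers with common noise bounds, Theorem 4 gives such a range with ratio of order $\sqrt r$.

At a fixed sample budget $bT$, the learning rate (2) is proportional to $\sqrt b$. This is the scaling rule used in the experiments of You et al. (2020).

Momentum replaces $b$ by a quantity of order $b/(1-\beta_1)$ in the floors. It costs only a logarithm in the second term, because $W/n\le2\ln(rT)/b$. The floor in Theorem 5 is below $\|\sigma\|_1/\sqrt n$ only when $G/\epsilon_0$ is moderate relative to the effective ranks, and we do not claim that it is sharp.

## 4 Lower Bounds

The first result shows that Theorem 2 is sharp for all $b$ and $r$, including the logarithm.

**Theorem 6.** *Let $b\ge1$ and $0<\nu\le\sigma$. In dimension $\lceil r\rceil+4$ there is a distribution satisfying the hypotheses of Theorem 2, with $\|\mu\|=B(b)/20$, such that*

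$$\langle\mu,\mathbb EN_\tau(g)\rangle<0\qquad\text{for all }0\le\tau\le\|\mu\|.$$

*Every geometric median of $g$ is at distance at least $B(b)/20$ from $\mu$.*

The second shows that the iterates can stay at the floors forever.

**Theorem 7.** *Let $\beta_1=0$. Fix $b\ge1$, $0<\nu\le\sigma$, $0<\alpha_l\le\alpha_u$ and $L,\bar\eta>0$. Consider either of these cases:*

1. *$h=1$ and $U_t=N_\tau(g_t)$, with $V=B(b)/20$ and $\tau\le V$;*
2. *$h\ge2$ and LARS, with a suitable $V\ge\frac h{21}\sqrt{\nu\sigma/(\chi b)}$.*

*There is a problem with convex losses that satisfies (A1)–(A3), with $\nu_i=\nu$, $\sigma_i=\sigma$ and $\Delta=\bar\eta V+V^2/(2L)$, and has the following property. For every deterministic schedule with $0\le\alpha_u\eta_t\le\bar\eta$,*

$$\mathbb P\Big(\sum_i\|\nabla_if(x_t)\|=V\text{ for all }t\Big)\ge1-1/e .$$

For large $T$, the learning rate (2) is covered by Theorem 7, and the first two terms of Theorems 3 and 4 tend to zero. Hence neither floor can be improved by more than a constant factor when $\beta_1=\tau=0$ and the layers share the same noise bounds. Since $B(b)^2\ge\nu^2\ln(er)/(3b)$, this completes Table 1.

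## 5 Conclusion

Under second moment bounds alone, once the batch has $\ln(er)$ samples, normalization has the bias of one-dimensional noise up to a factor $\sqrt{\ln(er)}$. Consequently, normalized SGD and LARS have linear speedup guarantees well below the gradient noise scale when the effective rank is large. Without momentum we have located their smallest usable batch sizes, and these differ polynomially in $r$.

Our constants are large and have not been optimized. We leave open the sharp floors with momentum, and the floor of LAMB with a very small stabilizer.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.
- R. Bollapragada, R. Byrd, J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.*, 2018.
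- O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv, 2018.
- X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Das, D. Nagaraj, S. Pal, A. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. *NeurIPS*, 2024.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*, 2015.
- F. Hübler, I. Fatkhullin, N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023.
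- S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.
- S. McCandlish, J. Kaplan, D. Amodei, et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- S. Minsker, N. Strawn. The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.*, 2024.
- Y. You, I. Gitman, B. Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888, 2017.
- Y. You, J. Li, S. Reddi, et al. Large batch optimization for deep learning: training BERT in 76 minutes. *ICLR*, 2020.

# Appendix

## A Proof of Theorem 2

We prove a stronger statement, with weights and a perturbation, so that it also applies to momentum. In this appendix, $N_0(0)$ may be any fixed vector of norm at most one. We will use

$$\|N_\tau(y')-N_\tau(y)\|\le\frac{2\|y'-y\|}{\max\{\|y\|,\tau\}}\tag{3}$$

whenever the denominator is positive. To see this, let $c$ and $c'$ be the denominators of $N_\tau(y)$ and $N_\tau(y')$. The difference equals $\big(y'-y+(c-c')N_\tau(y')\big)/c$, and $|c-c'|\le\|y'-y\|$.

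**Proposition 8.** *Let $\xi_j$ be finitely many i.i.d. centered vectors obeying the covariance bounds of Theorem 2, and let $1\le k\le n$ be real numbers. Let $a_j\in[0,1]$ be weights with $\sum_ja_j\le n$, at least $k$ of which are at least $1/2$. Put $g=\mu+\frac1n\sum_ja_j\xi_j$ and fix $\tau\ge0$.*

*There is a positive bounded random variable $\Omega$ whose mean satisfies $\omega\ge(\|\mu\|+\tau+3\sigma/\sqrt n)^{-1}$, and such that*

$$\mathbb E\big|\langle u,N_\tau(g+\zeta)-\Omega\mu\rangle\big|\le C_0\,\omega B(k)+\frac{16\,\mathbb E\|\zeta\|}{\|\mu\|}$$

*for every unit vector $u$ and every random vector $\zeta$, however it depends on the $\xi_j$. The last term is omitted when $\zeta=0$. One may take $C_0=12000$.*

*Proof.* Write $Z=\sum_ja_j\xi_j$ and $S=ng=n\mu+Z$. Define

$$\Lambda=\ln(er),\qquad K=e^{\Lambda/(2k+1)},\qquad R=\nu\sqrt{nK\min\{n,\Lambda\}}.$$

We have

$$\nu\sqrt{nK}\le R\le2\sigma\sqrt n,\qquad R\le\sqrt6\,nB(k).\tag{4}$$

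The first inequality uses $n,\Lambda\ge1$. The second uses $K\Lambda\le(er)^{1/3}\ln(er)\le er$. For the third, note that $1-e^{-y}\ge\min\{1,y\}/2$ for $y\ge0$ and $2k+1\le3n$. These give $K-1\ge K\min\{1,\Lambda/n\}/6$.

Let $\rho_*$ be the smallest number with $\mathbb P(\|\xi_1\|\le\rho_*)\ge1/(2K)$. Then $\mathbb P(\|\xi_1\|<\rho_*)\le1/(2K)\le1/2$, so $\rho_*\le\sqrt2\sigma$ by Markov's inequality. Set

$$\rho=\max\{R,\ \rho_*,\ n\|\mu\|,\ n\tau\},\qquad w(z)=\frac1{\rho+\|z\|},\qquad H=\sup_x\mathbb E\,w(x+Z).$$

Since $\mathbb E\|Z\|\le\sigma\sqrt n$ and $\rho\ge\nu\sqrt n$, Jensen's inequality gives

$$H\ge\mathbb Ew(Z)\ge\frac1{\rho+\sigma\sqrt n},\qquad\text{and hence}\qquad w\le\frac1\rho\le2\sqrt r\,H.\tag{5}$$

**Step 1: removing one sample.** With probability at least $1/(2K)$ we have $\|a_j\xi_j\|\le\rho$. Adding such a vector to the argument of $w$ reduces $w$ by at most a factor of two. By independence, for all $x$ and $j$,

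$$\mathbb E\,w(x+Z-a_j\xi_j)\le4KH.\tag{6}$$

**Step 2: weighted deviations in one direction.** We claim that for all $x$ and all unit vectors $u$,

$$\mathbb E\big[w(x+Z)\,|\langle u,Z\rangle|\big]\le14RH.\tag{7}$$

Let $y_j=\langle u,\xi_j\rangle$ and $c=R/\min\{n,\Lambda\}$. Split $y_j=y_j'+y_j''$, where $y_j'$ and $y_j''$ are the centered versions of $y_j\mathbf 1_{|y_j|\le c}$ and $y_j\mathbf 1_{|y_j|>c}$.

For the large parts, $\mathbb E|y_j''|\le2\nu^2/c$. Conditioning on $\xi_j$ and applying (6) gives

$$\sum_ja_j\,\mathbb E\big[w(x+Z)|y_j''|\big]\le n\cdot4KH\cdot\frac{2\nu^2}c=8RH.$$

For the small parts, let $Y=\sum_ja_jy_j'$ and note that $|y_j'|\le2c$. If $n\le\Lambda$, then $|Y|\le2cn=2R$, and (7) follows.

Otherwise $c=R/\Lambda$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get

$$\mathbb Ee^{|Y|/(2c)}\le2e^{n\nu^2/(4c^2)}=2e^{\Lambda/(4K)}\le2e^{\Lambda/4}.$$

Also $|Y|\le2R+2c\,e^{|Y|/(2c)-\Lambda}$, because $v\le\Lambda+e^{v-\Lambda}$. Together with (5), this yields

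$$\mathbb E\big[w(x+Z)|Y|\big]\le2RH+4cH\cdot2\sqrt r\,e^{-3\Lambda/4}\le6RH.$$

Here we used $c\le R$ and $2\sqrt r\,(er)^{-3/4}\le1$. This proves (7).

**Step 3: the unshifted sum nearly attains $H$.** For symmetric unimodal laws, the inequality of Anderson (1955) gives $H=\mathbb Ew(Z)$. We show that in our setting

$$H\le16\,\mathbb Ew(Z).\tag{8}$$

Given $x$, choose a unit vector $u$ with $\langle u,x\rangle=\|x\|$. Then $\|x\|\le\|x+Z\|+|\langle u,Z\rangle|$, and so $\|Z\|\le2\|x+Z\|+|\langle u,Z\rangle|$. It follows that

$$\frac{w(x+Z)}{w(Z)}\le2+\frac{|\langle u,Z\rangle|}\rho .$$

By Cauchy–Schwarz, (7) and $R\le\rho$,

$$\big(\mathbb Ew(x+Z)\big)^2\le\mathbb Ew(Z)\cdot\mathbb E\frac{w(x+Z)^2}{w(Z)}\le16H\,\mathbb Ew(Z).$$

Taking the supremum over $x$ proves (8).

**Step 4: short sums.** Let $E$ be the event $\max\{\|S\|,n\tau\}<\rho/8$. We claim that

$$\mathbb P(E)\le89RH.\tag{9}$$

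On $E$ we have $w(S)\ge8/(9\rho)$. Three of the four possible values of $\rho$ are quickly handled.

- If $\rho=n\tau$, then $E$ is empty.
- If $\rho=R$, then $\mathbb P(E)\le\frac98\rho\,\mathbb Ew(S)\le\frac98RH$.
- If $\rho=n\|\mu\|$, take $u=\mu/\|\mu\|$. On $E$ we have $|\langle u,Z\rangle|\ge7\rho/8$, so (7) gives $\mathbb P(E)\le\frac97\cdot14RH=18RH$.

Now suppose $\rho=\rho_*$. Call $j$ heavy if $a_j\ge1/2$. The probability that $\|\xi_j\|<\rho$ for every heavy $j$ is at most

$$(2K)^{-k}\le\frac12\sqrt{\frac K{er}}\le\frac{\sqrt{K/r}}{1+\sqrt2}\le RH.$$

The last step uses (4), (5) and $\rho\le\sqrt2\sigma$.

Otherwise some heavy $j$ has $\|a_j\xi_j\|\ge\rho/2$. Put $S_j=S-a_j\xi_j$, which is independent of $\xi_j$. On $E$ we must then have

$$\|S_j\|\ge\frac{3\rho}8,\qquad\Big|\Big\langle\frac{S_j}{\|S_j\|},a_j\xi_j\Big\rangle\Big|\ge\|S_j\|-\frac\rho8\ge\frac23\|S_j\|.$$

Given $S_j$ with $\|S_j\|\ge3\rho/8$, Chebyshev's inequality bounds the probability of the second condition by

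$$\frac{9a_j^2\nu^2}{4\|S_j\|^2}\le\frac{22a_j^2\nu^2}{\rho}\,w(S_j).$$

Take expectations, apply (6), and sum over $j$. The total is at most $88nK\nu^2H/\rho\le88RH$. This proves (9).

**Step 5: conclusion.** Define

$$\Omega=\frac n{\max\{\|S\|,\ n\tau,\ \rho/8\}}.$$

Then $nw(Z)\le\Omega\le9nw(S)$. The lower bound on $\omega=\mathbb E\Omega$ follows from (5) and $\rho\le n\|\mu\|+n\tau+2\sigma\sqrt n$. By (8), we also have $nH\le16\omega$. Now write

$$N_\tau(g+\zeta)-\Omega\mu=\big(N_\tau(g+\zeta)-\Omega g\big)+\Omega Z/n.$$

By (7), the last term satisfies $\mathbb E|\langle u,\Omega Z/n\rangle|\le126RH$.

On $E$, the bracket has norm at most $2$. Outside $E$ we have $\Omega g=N_\tau(g)$, so (3) bounds the norm of the bracket by $16n\|\zeta\|/\rho\le16\|\zeta\|/\|\mu\|$.

By (9), the terms that do not involve $\zeta$ total at most

$$304RH\le304\cdot16\sqrt6\;\omega B(k)\le12000\,\omega B(k).\qquad\square$$

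*Proof of Theorem 2.* The first statement is Proposition 8 with $a_j=1$, $k=n=b$ and $\zeta=0$, after taking the supremum over $u$.

Let $m$ be a geometric median. Its optimality condition says that $\mathbb EN_0(g-m)=0$ for some choice of $N_0(0)$ in the unit ball. Apply the proposition with this choice and with mean $\mu-m$. It gives $\|\mu-m\|\le C_0B(b)$. $\square$

## B Estimates Shared by Theorems 3–5

Write $\beta=\beta_1$, $\bar\eta=\alpha_u\eta_t$ and $T'=T-W+1\ge T/2$. Let

$$\gamma_t^{(i)}=\frac{\phi(\|x_t^{(i)}\|)}{\alpha_u}\in[1/\chi,1],\qquad A=\sqrt{\frac{\Delta LW}T}=L\bar\eta W=\frac{\Delta}{\bar\eta T}.$$

For $t\le T'$, put $t^+=t+W-1$ and $\mu_t=\nabla f(x_t)$. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t-1$ batches. We compare the update made at time $t^+$ with $\mu_t$, which is $\mathcal F_t$-measurable.

**Descent.** Integrating (A2) gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\max_i\|y^{(i)}-x^{(i)}\|^2.$$

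Minimizing over $y$ at $x=x_1$ shows that $\sum_i\|\nabla_if(x_1)\|\le\sqrt{2L\Delta}$. Each layer moves by at most $\bar\eta$ per step, and $L\bar\eta^2W^2\le\Delta/2$. Therefore

$$f(x_W)-\inf f\le\Delta+\sqrt{2L\Delta}\,\bar\eta W+\tfrac12L\bar\eta^2W^2\le3\Delta.$$

Since $\|\nabla_if(x_{t^+})-\mu_t^{(i)}\|\le L_i\bar\eta(W-1)$, we also have

$$f(x_{t^+})-f(x_{t^++1})\ge\bar\eta\Big(\sum_i\gamma_{t^+}^{(i)}\langle\mu_t^{(i)},U_{t^+}^{(i)}\rangle-A\Big).$$

Let $I_1\ge I_2\ge\cdots$ take values in $\{0,1\}$. Multiplying by $I_t$ and telescoping gives, on every sample path,

$$\frac1{T'}\sum_{t\le T'}I_t\sum_i\gamma_{t^+}^{(i)}\langle\mu_t^{(i)},U_{t^+}^{(i)}\rangle\le\frac{3\Delta}{\bar\eta T'}+A\le7A.\tag{10}$$

**Momentum.** Fix $t$. For $t\le j\le t^+$, let $\bar g_j$ be the gradient of batch $j$ evaluated at $x_t$. Then $m_{t^+}=\mu_t+Z_t+\zeta_t$, where, with $0^0=1$,

$$Z_t=(1-\beta)\sum_{j=t}^{t^+}\beta^{t^+-j}(\bar g_j-\mu_t),$$

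$$\zeta_t=\beta^W(m_{t-1}-\mu_t)+(1-\beta)\sum_{j=t}^{t^+}\beta^{t^+-j}(g_j-\bar g_j).$$

Given $\mathcal F_t$, each $Z_t^{(i)}$ has the form $\frac1n\sum_ja_j\xi_j$ with i.i.d. centered $\xi_j$. The weights are $1,\beta,\dots,\beta^{W-1}$, each repeated $b$ times, and their sum is at most $n$. Thus, for every $\mathcal F_t$-measurable $u$ with $\|u\|\le1$,

$$\mathbb E\|Z_t^{(i)}\|\le\sigma_i/\sqrt n,\qquad\mathbb E|\langle u,Z_t^{(i)}\rangle|\le\nu_i/\sqrt n.\tag{11}$$

Moreover, $\beta^j\ge1-j(1-\beta)$ and $W\ge1/(1-\beta)$. So at least $k=\max\{b,n/2\}$ of the weights are at least $1/2$.

To bound $\zeta_t$, let $d_t=m_{t-1}-\mu_t$. Then $d_1=-\mu_1$ and

$$d_{t+1}=\beta d_t+(1-\beta)(g_t-\mu_t)+\mu_t-\mu_{t+1}.$$

The noise terms are martingale differences. Unrolling the recursion therefore gives

$$\sum_i\mathbb E\|d_t^{(i)}\|\le\sqrt{2L\Delta}+\frac{\|\sigma\|_1}{\sqrt n}+\frac{L\bar\eta}{1-\beta}.$$

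Batch $j\ge t$ is independent of $(x_t,x_j)$, so (A2) gives $\sum_i\mathbb E\|g_j^{(i)}-\bar g_j^{(i)}\|\le L\bar\eta W$. Finally, $\beta^W\le1/(rT)$. Combining these bounds,

$$\sum_i\mathbb E\|\zeta_t^{(i)}\|\le z:=4A+\frac{\|\sigma\|_1}{r\sqrt n}.\tag{12}$$

## C Proof of Theorem 3

Let $k=\max\{b,n/2\}$. Let $I_t$ be the indicator that $\|\mu_j\|\ge2\chi C_0B(k)$ for all $j\le t$. It is $\mathcal F_t$-measurable and nonincreasing in $t$. Define

$$\psi(v)=\frac{v^2}{v+4\sigma/\sqrt n},$$

which is convex and increasing for $v\ge0$.

On $\{I_t=1\}$, apply Proposition 8 conditionally on $\mathcal F_t$, with $u=\mu_t/\|\mu_t\|$ and $\zeta=\zeta_t$. The proposition bounds an absolute value, so we may include the random factor $\gamma_{t^+}\in[1/\chi,1]$:

$$\begin{aligned}\mathbb E\big[\gamma_{t^+}\langle\mu_t,U_{t^+}\rangle\mid\mathcal F_t\big]&\ge\frac{\omega\|\mu_t\|^2}\chi-C_0\omega B(k)\|\mu_t\|-16\,\mathbb E\big[\|\zeta_t\|\mid\mathcal F_t\big]\\&\ge\frac{\psi(\|\mu_t\|)}{2\chi}-16\,\mathbb E\big[\|\zeta_t\|\mid\mathcal F_t\big].\end{aligned}$$

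The second line uses $I_t=1$, the lower bound on $\omega$, and $\tau\le\sigma/\sqrt n$.

Let $Y=I_{T'}\min_{t\le T'}\|\mu_t\|$. For every $t\le T'$ we have $\psi(Y)\le I_t\psi(\|\mu_t\|)$. So (10), (12) and Jensen's inequality give

$$\psi(\mathbb EY)\le Q:=2\chi(7A+16z).$$

Solving this quadratic inequality,

$$\mathbb EY\le Q+2\sqrt{Q\sigma/\sqrt n}=O\Big(A+\sqrt{A\sigma/\sqrt n}+\nu/\sqrt n\Big).$$

The theorem follows because $\min_{t\le T}\|\nabla f(x_t)\|\le Y+2\chi C_0B(k)$ and $\nu/\sqrt n\le\sqrt3\,B(k)$. $\square$

## D Proofs of Theorems 4 and 5

The usual analysis rests on $\langle\mu,N_0(m)\rangle\ge\|\mu\|-2\|m-\mu\|$ (You et al., 2020). The next lemma charges the full error only at second order in a free parameter $\theta$.

**Lemma 9.** *Let $D$ be positive definite with condition number at most $\kappa$. Let $\gamma\in[1/\chi,1]$, $\theta\in(0,1]$ and $u=N_0(D\mu)$. Then for every $m$,*

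$$\gamma\langle\mu,N_0(Dm)\rangle\ge\frac{\theta\|\mu\|-\theta^2\|m-\mu\|}{2\chi\kappa}-3\kappa|\langle u,m-\mu\rangle|.$$

*Proof.* The case $\mu=0$ is trivial. If $\langle u,m\rangle\ge\langle u,\mu\rangle/2$, then $m\neq0$ and

$$\langle\mu,N_0(Dm)\rangle\ge\frac{\|\mu\|^2}{2\kappa\|m\|}\ge\frac{2\theta\|\mu\|-\theta^2\|m\|}{2\kappa}\ge\frac{\theta\|\mu\|-\theta^2\|m-\mu\|}{2\kappa}.$$

The left side is positive, so the claim follows from $\gamma\ge1/\chi$.

Otherwise $|\langle u,m-\mu\rangle|\ge\langle u,\mu\rangle/2\ge\|\mu\|/(2\kappa)$. The right side of the claim is then at most $-\|\mu\|$, and the left side is at least $-\|\mu\|$. $\square$

For LARS, take $D_t=I$ and $\kappa=1$. For LAMB, take $\kappa=1+G/\epsilon_0$, which is valid because $0\le v_t\le G^2$ in every coordinate. Fix $t$ and $i$, and put

$$u=N_0\big((D_{t^+}\mu_t)^{(i)}\big),\qquad\bar u=N_0\big((D_{t-1}\mu_t)^{(i)}\big).$$

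The vector $\bar u$ is $\mathcal F_t$-measurable, and for LARS it equals $u$.

For LAMB, each coordinate of $v$ changes by at most $(1-\beta_2)G^2$ per step. Hence the diagonal entries of $D_{t^+}D_{t-1}^{-1}$ differ from one by at most

$$G\sqrt{W(1-\beta_2)}/\epsilon_0\le1/\sqrt r.$$

By (3), $\|u-\bar u\|\le2/\sqrt r\le2\nu_i/\sigma_i$. In both cases, (11) now gives

$$\mathbb E\big|\langle u,m_{t^+}^{(i)}-\mu_t^{(i)}\rangle\big|\le\frac{3\nu_i}{\sqrt n}+\mathbb E\|\zeta_t^{(i)}\|.$$

Let $X=\mathbb E\sum_i\|\nabla_if(x_a)\|$. Insert Lemma 9 into (10) with $I_t=1$, take expectations, and use (11) and (12):

$$\frac{\theta X-\theta^2(\|\sigma\|_1/\sqrt n+z)}{2\chi\kappa}\le7A+3\kappa\Big(\frac{3\|\nu\|_1}{\sqrt n}+z\Big).$$

We have $z\le4A+\|\nu\|_1/\sqrt n$. So for an absolute constant $C$ and all $\theta\in(0,1]$,

$$\theta X\le\theta^2\frac{\|\sigma\|_1}{\sqrt n}+Q,\qquad Q=C\chi\kappa^2\Big(A+\frac{\|\nu\|_1}{\sqrt n}\Big).$$

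Choosing $\theta^2=\min\{1,Q\sqrt n/\|\sigma\|_1\}$ gives

$$X\le2Q+2\sqrt{Q\|\sigma\|_1/\sqrt n}.$$

Both theorems follow, since $\|\nu\|_1\le\|\sigma\|_1$. $\square$

## E Proof of Theorem 6

Put

$$q=(er)^{1/(2b+1)}-1,\qquad\varepsilon=\frac{\nu\sqrt q}{20},\qquad p=\frac1{1+q/2},\qquad d_0=\lceil r\rceil+3.$$

Define a sample in $\mathbb R\times\mathbb R^{d_0}$ as follows. With probability $p$ it is *quiet* and equals $(-\varepsilon,0)$. Otherwise it is *loud* and equals

$$\Big(\varepsilon\,\frac{1+p}{1-p},\ Y\Big),\qquad Y\sim\mathcal N\Big(0,\frac{\sigma^2}{2(1-p)d_0}I\Big).$$

The mean is $\mu=\varepsilon e_1$. The covariance is diagonal. Its first entry is $4\varepsilon^2p/(1-p)=\nu^2/50$, and its other entries are $\sigma^2/(2d_0)$. So both covariance bounds hold.

Let $P=\langle e_1,N_\tau(g)\rangle$, with positive and negative parts $P_+$ and $P_-$. Let $J$ be the number of loud samples in the batch. If $J=0$, then $P=-1$ because $\tau\le\varepsilon$. Hence $\mathbb EP_-\ge p^b$.

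Since $d_0\ge4$, a standard Gaussian vector $\Gamma\in\mathbb R^{d_0}$ satisfies

$$\mathbb E\|\Gamma\|^{-1}\le(d_0-2)^{-1/2}\le\sqrt{2/d_0}.\tag{13}$$

Given $J\ge1$, the first coordinate of $bg$ is at most $2\varepsilon J/(1-p)$. Also, $\|bg\|$ is at least the norm of its Gaussian part. So (13) gives

$$\mathbb E[P_+\mid J]\le\frac{4\varepsilon\sqrt J}{\sigma\sqrt{1-p}},\qquad\text{and therefore}\qquad\mathbb EP_+\le\frac{4\varepsilon\sqrt b}\sigma=\frac15\sqrt{\frac{bq}r}.$$

By Bernoulli's inequality, $\big((1+q)/(1+q/2)\big)^{2b}\ge bq/(1+q)$. Equivalently, $bq\le(1+q)^{2b+1}p^{2b}=er\,p^{2b}$. Thus

$$\mathbb EP_+\le\frac{\sqrt e}5\,p^b\le\frac13\,\mathbb EP_-,\tag{14}$$

and so $\mathbb EP<0$.

Finally, $g\ne0$ almost surely. The convex function $m\mapsto\mathbb E\|g-m\|$ is therefore differentiable at $0$, with gradient $-\mathbb EN_0(g)$. By (14) and the symmetry of $Y$, this gradient is a positive multiple of $e_1$. Every minimizer thus has nonpositive first coordinate, and lies at distance at least $\varepsilon$ from $\mu$. $\square$

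## F Proof of Theorem 7

**The objective.** In each case we choose below a random vector $s$ with independent layers and mean $\mu$, and set $V=\sum_i\|\mu^{(i)}\|$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(y)=\min\{1,\max\{0,1+Ly/V^2\}\}$. Define

$$f(x)=\Phi(\langle\mu,x\rangle),\qquad\ell(x,s)=f(x)+\langle s-\mu,x\rangle,$$

and start from a point with $\langle\mu,x_1\rangle=\bar\eta V$.

Then (A2) holds with $L_i=L\|\mu^{(i)}\|/V$, and the initial gap is $\bar\eta V+V^2/(2L)$. On the half-space $\langle\mu,x\rangle\ge0$ we have $\nabla f=\mu$ and $\nabla\ell=s$. It suffices to show that the iterates stay in this half-space with probability at least $1-1/e$.

**A supermartingale.** Let $M_t=\exp(-\langle\mu,x_t\rangle/(\bar\eta V))$, so that $M_1=1/e$. For layers with $\mu^{(i)}\ne0$, put

$$P_i=\Big\langle\frac{\mu^{(i)}}{\|\mu^{(i)}\|},U_t^{(i)}\Big\rangle\in[-1,1],\qquad c_i=\frac{\eta_t\,\phi(\|x_t^{(i)}\|)\,\|\mu^{(i)}\|}{\bar\eta V}\in[0,1].$$

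Then $M_{t+1}/M_t=\exp(\sum_ic_iP_i)$. For $|y|\le1$, convexity gives $e^y\le1+(1-1/e)(e\,y_+-y_-)$.

Given the past, the $c_i$ are fixed and the $P_i$ are independent. So $M_t$, stopped on leaving the half-space, is a supermartingale provided that

$$\sum_ic_i\big(e\,\mathbb E(P_i)_+-\mathbb E(P_i)_-\big)\le0\tag{15}$$

throughout the half-space. Leaving it requires $M_t>1$, which then has probability at most $1/e$ by the maximal inequality. It remains to choose $s$ so that (A3) and (15) hold.

**Case 1.** Take $s$ from Theorem 6. Then (15) follows from (14), since $e<3$.

**Case 2.** Form $\lfloor h/2\rfloor$ pairs of layers, and give any remaining layer zero gradient. Set

$$\varepsilon_1=\frac\nu{6\sqrt b},\qquad\varepsilon_2^2=\frac{\varepsilon_1\sigma}{8\chi\sqrt b}=\frac{\nu\sigma}{48\chi b},\qquad p=1-\frac1{8b}.$$

The first layer of each pair is one-dimensional. Its sample is $-\varepsilon_1$ with probability $p$, and $\varepsilon_1(1+p)/(1-p)$ otherwise. The mean is $\varepsilon_1$ and the variance is at most $32b\varepsilon_1^2\le\nu^2$. With probability at least $7/8$, all $b$ samples are negative. Hence

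$$e\,\mathbb E(P_1)_+-\mathbb E(P_1)_-\le(e-7)/8\le-1/2.$$

The second layer has samples $(\varepsilon_2,Y)$, where $Y\sim\mathcal N(0,\sigma^2I/d_0)$ in dimension $d_0=\lceil r\rceil+3$. It satisfies (A3), and (13) gives

$$e\,\mathbb E(P_2)_+\le e\,\varepsilon_2\sqrt{2b}/\sigma\le4\varepsilon_2\sqrt b/\sigma.$$

Since $c_2\le\chi c_1\varepsilon_2/\varepsilon_1$, the pair contributes at most

$$c_1\Big(-\frac12+\frac{4\chi\varepsilon_2^2\sqrt b}{\varepsilon_1\sigma}\Big)=0$$

to (15). Finally, $V\ge\lfloor h/2\rfloor\,\varepsilon_2\ge\frac h{21}\sqrt{\nu\sigma/(\chi b)}$. $\square$
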